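\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title[Forecast-Based Control with Delayed Activation]
{The Optimal Worst-Case Ratio of Forecast-Based On/Off Control with Delayed Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the on/off control of an air-conditioning unit that needs an
uninterrupted warm-up before it provides service. The environment is exogenous
but otherwise arbitrary, decisions are taken on a finite grid, and the unit
starts and ends switched off. We construct a randomized rule that reads only
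the conditional probabilities that service will be required within one warm-up
time. Its expected cost is at most $\rho_*\approx2.134$ times that of an optimal
controller who knows the entire model, including the law of future forecast
revisions. In the worst case over parameters and information flows, no smaller
constant is possible, even for rules that receive the full conditional law of
the environment at every date. Without switching costs the optimal constant is
$e/(e-1)$. If instead the information flow can be simulated from any history,
and the cost data sum to at most one, then an additive error $\varepsilon$ on
$K$ dates is attainable with $\exp(O(\log^5(K/\varepsilon)))$ simulator calls,
for every dimension and warm-up time.
\end{abstract}

\maketitle

\section{Introduction}

A large cooling plant has to be started before it is needed. Its operator
therefore pays for energy on the strength of a weather forecast, and may abandon
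a start when the forecast changes. Bayer, Tempone and Wilkosz \cite{btw}
formulated this as a stochastic optimal control (SOC) problem with three regimes:
\begin{itemize}
\item Off, where unmet demand is penalized at rate $C_2$,
\item Warm-up, where the same penalty applies and energy costs $C_1$,
\item Operational, where only the energy cost $C_1$ is paid.
\end{itemize}
The last regime is reached after an uninterrupted running time $\tau$. Service
is required while an exogenous process $X$ lies in a set $\F$. If
$\alpha_t\in\{0,1\}$ is the control and $\zeta_t$ the time since the unit was
last off, the cost is
\begin{equation}\label{eq:source}
C_1\int_0^T\alpha_t\,dt
+C_2\int_0^T\one_\F(X_t)\one_{\{\zeta_t<\tau\}}\,dt
+c\cdot\#\{\text{switches}\}.
\end{equation}

In \cite{btw}, a diffusion is calibrated around the current forecast, the control
problem is solved by regression in the manner of \cite{ls}, and the computation
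is repeated when the next forecast arrives. The authors prove convergence of
the time discretization, and they examine experimentally whether performance is
limited by the forecasts or by the control method. There is a third possible
limitation. The value of a warm-up that can be abandoned depends on \emph{when
the forecast will be revised}. Even an exact probabilistic forecast does not say
this, and a model that does must describe the evolution of whole forecast
curves. We determine how much can be guaranteed without such a model, and we
show that the remaining gap can be closed with one.

Several lines of research are relevant. Control with delayed reaction in a known
model is treated in \cite{os,ps,perninge}. Online algorithms dispense with the
model and compete with a clairvoyant controller. In the absence of a warm-up,
the optimal randomized ratios are $e/(e-1)$ for ski rental \cite{kmmo} and $2$
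for switching servers on and off \cite{lwat,aq,as}. With a warm-up, the
clairvoyant is out of reach, since it can prepare for a rare and unannounced
demand at negligible expected cost. Our benchmark is therefore the best adapted
control. Constant factors against this benchmark are known in inventory theory
\cite{lprs,levishi}, from which we take the idea of charging an expected cost
at the moment it becomes unavoidable. The closest algorithm to ours is the
water-filling method for online bipartite vertex cover of Wang and Wong
\cite{ww}; see also \cite{bjn}. For $c=0$, our rule is essentially their
algorithm and rounding, applied to the scenario tree. The case $c>0$ needs a
further mechanism and has a different constant.

When a simulator is available, optimal stopping can be approximated in any
dimension by the network-flow expansion of Chen and Goldberg \cite{cg}. Related
results are the primal--dual iteration of \cite{aaiks}, which uses stronger
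oracles, and the gradient method of \cite{zj} for convex multistage problems.
The bounds in these works are exponential in a power of the inverse accuracy.
The classical reduction of switching to stopping \cite{cl} uses one round of
stopping problems for each switch.

Our contributions are the following. Throughout, $X$ is exogenous, decisions are
taken on a finite grid, and the unit starts and ends switched off. First, we give
a randomized rule that solves one scalar equation per date. With exact
probability forecasts, its expected cost is at most $\rho_*$ times the optimum,
where $\rho_*\approx2.134$ is the root in $(2,3)$ of
\begin{equation}\label{eq:rho}
\int_0^1\Bigl(\rho-x-\frac{1-x}{1+\log(1-x/\rho)}\Bigr)^{-1}dx=1.
\end{equation}
The constant depends on no parameter of the problem, and forecast errors enter
additively. Second, and this is the main point, we prove that $\rho_*$ is
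optimal in the worst case among all rules based on conditional laws of $X$. Thus
the full predictive law gives no better guarantee than the marginal
probabilities. The lower bound uses the costs \eqref{eq:source}, with a long
warm-up, a large penalty, and a jump process rather than a diffusion. Finally,
we reduce the problem, with an additive error of $\varepsilon$ times the cost of
never switching on, to $O(\log^2(1/\varepsilon))$ rounds of optimal stopping,
whatever the number of switches. For bounded costs and a simulable information
flow, this yields an additive approximation in quasi-polynomial time.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} presents the
rule and its guarantee, and Section~\ref{sec:lower} proves the matching lower
bound. Section~\ref{sec:sim} treats the case of a simulator.
Section~\ref{sec:ex} applies the results to rolling-horizon control and to
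variants of the model.

\section{Formulation of the Delayed SOC Problem}\label{sec:model}

The following conventions hold in the whole paper. There are $K$ periods, and
the information available for decision $k$ is described by a filtration $(\G_k)$.
A \emph{window} is a nonempty integer interval $I\subset\{1,\dots,K\}$. The data,
which are not affected by the control, are:
\begin{enumerate}
\item integrable, $\G_k$-measurable running costs $h_k\ge0$;
\item integrable penalties $r_I\ge0$, where $r_I$ is paid unless the unit is on
throughout $I$;
\item a constant start-up cost $\kappa\ge0$.
\end{enumerate}
A \emph{control} is a $\{0,1\}$-valued sequence adapted to $\G_k\vee\sigma(U)$,
where $U$ is uniform on $[0,1]$ and independent of everything else. We put
\[
\alpha_0=0,\qquad \alpha_I=\min_{k\in I}\alpha_k,\qquad
N(\alpha)=\sum_k(\alpha_k-\alpha_{k-1})^+ .
\]
Thus $N(\alpha)$ counts the \emph{runs} of $\alpha$, that is, the maximal
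intervals on which it equals one. The cost and the value are
\begin{equation}\label{eq:cost}
J(\alpha)=\E\Bigl[\sum_kh_k\alpha_k+\sum_Ir_I(1-\alpha_I)+\kappa N(\alpha)\Bigr],
\qquad V=\inf_\alpha J(\alpha).
\end{equation}
Conditioning on $U$ shows that the infimum may be restricted to
$(\G_k)$-adapted controls.

To recover \eqref{eq:source}, take a grid $0=t_0<\dots<t_K=T$. The decision
$\alpha_k$ is taken at $t_{k-1}$ and applies on $(t_{k-1},t_k]$, and $\G_k$
contains the path of $X$ up to $t_{k-1}$ together with any other information.
For $t\ge\tau$, let $I(t)$ be the set of periods that meet $(t-\tau,t]$. Then
$\zeta_t\ge\tau$ if and only if $\alpha_{I(t)}=1$. We therefore set
\begin{equation}\label{eq:embed}
h_k=C_1(t_k-t_{k-1}),\qquad
r_I=C_2\int_{\tau\wedge T}^T\one_\F(X_t)\one_{\{I(t)=I\}}\,dt,\qquad
\kappa=2c.
\end{equation}
When the final shutdown is counted as a switch, the expectation of
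\eqref{eq:source} is $J(\alpha)$ plus the expected penalty on $[0,\tau\wedge T]$.
The latter is nonnegative and independent of $\alpha$, so adding it preserves
every upper bound on a ratio.

The \emph{exact forecasts} are
\[
p_k(I)=\E[r_I\mid\G_k],\qquad I\ni k.
\]
In the case \eqref{eq:embed}, they are time integrals of the probabilities
$\PP(X_t\in\F\mid\G_k)$ for $t\le t_k+\tau$. The controller may only have
approximations $\hat p_k(I)$, which we assume nonnegative, integrable and
$\G_k$-measurable. Their error is measured by
\[
\mathcal E=\sum_I\E\max_{k\in I}|\hat p_k(I)-p_k(I)|.
\]

\section{Forecast-Based Water-Filling Algorithm}\label{sec:alg}

\subsection{The constant and the algorithm}

For $x\in[0,1]$ write $f_\rho(x)=1+\log(1-x/\rho)$. For $\rho\in[2,3]$ let
\[
B_\rho(x)=\frac{1-x}{f_\rho(x)},\qquad
\Gamma(\rho)=\int_0^1\frac{dx}{\rho-x-B_\rho(x)}.
\]
In this range $f_\rho$ is concave and decreasing, with $f_\rho(0)=1$ and
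$f_\rho(1)\ge1-\log2>0.3$. Concavity gives
$f_\rho(x)+(1-x)f_\rho'(x)\ge f_\rho(1)>0$, so the smooth function $B_\rho$
decreases from $1$ to $0$. Hence $1\le x+B_\rho(x)<2$, and the first inequality
is strict on $(0,1)$. It follows that $\Gamma(2)>1>\Gamma(3)$. Since $B_\rho$ is
nonincreasing in $\rho$, the continuous function $\Gamma$ is strictly
decreasing. Thus \eqref{eq:rho} has exactly one root $\rho_*\in(2,3)$. The
decimal value $2.134$ comes from quadrature and is not used in the proofs.

For the rest of this section, $\rho=\rho_*$ if $\kappa>0$ and $\rho=e/(e-1)$ if
$\kappa=0$. For $y\in[0,1]$ define
\[
m(y)=\min\{1,\rho(1-e^{y-1})\},\qquad
w(y)=\int_{m(y)}^1\frac{dx}{\rho-x-B_\rho(x)},
\]
with the convention $w=0$ if $\kappa=0$. The function $m$ is nonincreasing and
$\rho$-Lipschitz, with $m(0)=1$ and $m(1)=0$. The function $w$ is nondecreasing
and Lipschitz, and \eqref{eq:rho} ensures that $0\le w\le1$.

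It helps to picture each window $I$ as a vessel of height one, whose
cross-section is the current forecast $\hat p_k(I)$. A reservoir holds the volume
$\kappa w(y)$ at level $y$ and is initially full. In period $k$ the volume $h_k$
is poured in. Water can pass from the reservoir to a vessel, but it never leaves
a vessel. A new demand therefore lowers the level, and running costs raise it.
At level $y$ the unit is on with probability $m(y)$.

\begin{algorithm}[ht]
\caption{Water-filling with a reservoir}\label{algo}
\begin{enumerate}
\item Draw $U$ once. Set $y_0=1$, and $Y_0(I)=0$ for all windows $I$.
\item For $k=1,\dots,K$, read the forecasts $\hat p_k(I)$, $I\ni k$. Let $y_k$ be
the largest $y\in[0,1]$ such that
\begin{equation}\label{eq:level}
\kappa\bigl(w(y)-w(y_{k-1})\bigr)
+\sum_{I\ni k}\hat p_k(I)\bigl(y-Y_{k-1}(I)\bigr)^+\le h_k .
\end{equation}
Set $Y_k(I)=\max\{Y_{k-1}(I),y_k\}$ if $k\in I$, and $Y_k(I)=Y_{k-1}(I)$
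otherwise. Apply the control $\alpha_k=\one_{\{U<m(y_k)\}}$.
\end{enumerate}
\end{algorithm}

The left side of \eqref{eq:level} is continuous and nondecreasing in $y$, and it
is nonpositive at $y=0$. So $y_k$ is well defined and $\G_k$-measurable, and
equality holds in \eqref{eq:level} at $y_k$ unless $y_k=1$.

\subsection{Primal--dual bracket}

Write
\[
\Delta Y_k(I)=Y_k(I)-Y_{k-1}(I),\qquad
\Delta m_k(I)=m(Y_{k-1}(I))-m(Y_k(I)).
\]
Both are nonnegative and vanish unless $k\in I$. The volume that enters the
vessels in period $k$, and the forecast penalty that becomes unavoidable in that
period, are
\[
W_k=\sum_{I\ni k}\hat p_k(I)\Delta Y_k(I),\qquad
Q_k=\sum_{I\ni k}\hat p_k(I)\Delta m_k(I).
\]

\begin{proposition}\label{prop:step}
Let $\Psi(y)=\int_0^ym(v)w'(v)\,dv$. Along every path and for every $k$,
\[
h_km(y_k)+Q_k+\kappa\bigl(m(y_k)-m(y_{k-1})\bigr)^+
\le\rho W_k+\kappa\bigl(\Psi(y_k)-\Psi(y_{k-1})\bigr).
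\]
\end{proposition}

\begin{proof}
Put $y=y_k$ and $\bar y=y_{k-1}$. Since $m-m'\le\rho$ almost everywhere,
\begin{equation}\label{eq:ski}
m(y)(y-u)+m(u)-m(y)\le\int_u^y(m-m')\,dv\le\rho(y-u),\qquad 0\le u\le y.
\end{equation}
Taking $u=Y_{k-1}(I)$ in every vessel whose level rises, we obtain
$m(y)W_k+Q_k\le\rho W_k$. Either \eqref{eq:level} is an equality or $m(y)=0$, so
\[
h_km(y)=m(y)W_k+\kappa m(y)\bigl(w(y)-w(\bar y)\bigr).
\]
This proves the claim if $\kappa=0$. It also does so if $y\ge\bar y$, for then
the start-up term vanishes and $m(y)(w(y)-w(\bar y))\le\Psi(y)-\Psi(\bar y)$.

Now let $\kappa>0$ and $y<\bar y$. A window containing both $k-1$ and $k$ has
$Y_{k-1}(I)\ge\bar y$ and receives no water. All other windows containing $k$
have $Y_{k-1}(I)=0$. Hence $Q_k=b(y)W_k$, where $b(v)=(1-m(v))/v$ and $b(0)=0$.
On $[0,f_\rho(1)]$ we have $m=1$ and $b=w=0$. On $[f_\rho(1),1]$ we have
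$f_\rho(m(v))=v$, and thus $b=B_\rho\circ m$. Consequently $b$ is nondecreasing,
$m+b\le\rho$, and
\begin{equation}\label{eq:ode}
(m+b)w'-m'=\rho w'\qquad\text{almost everywhere.}
\end{equation}
As $y<1$, we have $W_k=h_k+D$ with $D=\kappa(w(\bar y)-w(y))\ge0$. Therefore
\begin{align*}
&h_km(y)+Q_k+\kappa\bigl(m(y)-m(\bar y)\bigr)+\kappa\bigl(\Psi(\bar y)-\Psi(y)\bigr)\\
&\qquad=\bigl(m(y)+b(y)\bigr)h_k
+\kappa\int_y^{\bar y}\Bigl(\bigl(b(y)+m(v)\bigr)w'(v)-m'(v)\Bigr)dv\\
&\qquad\le\rho h_k+\rho D=\rho W_k,
\end{align*}
where we used $b(y)\le b(v)$ and \eqref{eq:ode}.
\end{proof}

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:model}, the control $\alpha$ of
Algorithm~\ref{algo} satisfies
\[
J(\alpha)\le\rho\,(V+\mathcal E),
\]
where $\rho=\rho_*$ if $\kappa>0$ and $\rho=e/(e-1)$ if $\kappa=0$. With exact
forecasts,
\[
\E\sum_kW_k\le V\le J(\alpha)\le\rho\,\E\sum_kW_k .
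\]
\end{theorem}

\begin{proof}
Let $e_k(I)=p_k(I)-\hat p_k(I)$. We first bound $J(\alpha)$ from above. The
averages over $U$ of $\alpha_k$, $(\alpha_k-\alpha_{k-1})^+$ and $1-\alpha_I$ are
\[
m(y_k),\qquad \bigl(m(y_k)-m(y_{k-1})\bigr)^+,\qquad
1-m(Y_K(I))=\sum_{k\in I}\Delta m_k(I).
\]
Since $\Delta m_k(I)$ is $\G_k$-measurable,
$\E[r_I\Delta m_k(I)]=\E[p_k(I)\Delta m_k(I)]$. We sum
Proposition~\ref{prop:step} over $k$ and use $\Psi(y_K)\le\Psi(1)=\Psi(y_0)$ to get
\begin{equation}\label{eq:primal}
J(\alpha)\le\rho\,\E\sum_kW_k+\E\sum_I\sum_{k\in I}e_k(I)\Delta m_k(I).
\end{equation}

For the lower bound, let $\beta$ be any $(\G_k)$-adapted control. By
\eqref{eq:level}, $W_k\le h_k+\kappa(w(y_{k-1})-w(y_k))$. On a run of $\beta$ the
last term telescopes to at most $\kappa$, whence
\[
\sum_k\beta_kW_k\le\sum_kh_k\beta_k+\kappa N(\beta).
\]
Moreover $\sum_{k\in I}(1-\beta_k)\Delta Y_k(I)\le1-\beta_I$, because the left
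side is at most one and vanishes when $\beta_I=1$. Multiply this by $r_I$, sum
over $I$, and add the preceding inequality. Taking expectations, and
conditioning the $k$th terms on $\G_k$, gives
\begin{equation}\label{eq:dual}
\E\sum_kW_k+\E\sum_I\sum_{k\in I}(1-\beta_k)e_k(I)\Delta Y_k(I)\le J(\beta).
\end{equation}
With exact forecasts, \eqref{eq:primal} and \eqref{eq:dual} are the stated
bracket. In general they imply
\[
J(\alpha)\le\rho J(\beta)+\E\sum_I\sum_{k\in I}e_k(I)
\bigl[\Delta m_k(I)-\rho(1-\beta_k)\Delta Y_k(I)\bigr].
\]
The square bracket has modulus at most $\rho\Delta Y_k(I)$, and
$\sum_k\Delta Y_k(I)\le1$. The last term is thus at most $\rho\mathcal E$.
\end{proof}

\section{Optimality of the Performance Ratio}\label{sec:lower}

We now show that the constants of Theorem~\ref{thm:upper} cannot be improved,
even with much richer forecasts. Consider the model \eqref{eq:embed}, and let
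$\Pi_k$ be the conditional law, given $\G_k$, of the entire path of $X$. A
\emph{forecast-based rule} is a sequence of measurable maps that produces the
control
\[
\alpha_k=\varphi_k(\Pi_1,\dots,\Pi_k,U).
\]
The maps may depend on all parameters and on the law of $X$, and no limit is
placed on their computational cost. They may not depend on the filtration.
Algorithm~\ref{algo} with exact forecasts is such a rule.

\begin{theorem}\label{thm:lower}
Let $\rho<\rho_*$ and $M<\infty$. There are parameters $C_1,C_2,c,\tau>0$, a
uniform grid, and a process $X$ with finitely many paths, such that every
forecast-based rule satisfies
\[
J(\alpha)>\rho V+Mc
\]
for some filtration. If $\rho<e/(e-1)$, the same statement holds with $c=0$.
\end{theorem}

In the proof, rare false alarms confront the rule with ski rental problems.
Their outcome determines the effective penalties in a two-state switching game
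on the path without alarms, and \eqref{eq:rho} is the threshold of that game.

\subsection{A family of information flows}\label{sec:family}

Fix $\mu\in(0,0.3)$, an integer $n\ge1$ and $\kappa\in[0,1]$, and set
\[
\delta=\mu^2,\quad \pi=\frac\mu n,\quad \iota=\frac{\pi\delta}\mu\le\mu,\quad
\bar G=\Bigl\lceil\frac3\iota\Bigr\rceil,\quad L=\bar G+1,\quad q=\frac\delta{L+2}.
\]
The grid has mesh one and $K=n+L$ periods. The parameters are $\tau=L$,
$C_1=\delta$, $C_2=\mu/(\pi q)$ and $c=\kappa/2$. Let $A\in\{0,\dots,n\}$ and
$Z\in\{0,1\}$ be independent, with $\PP(A=j)=\pi$ for $j\ge1$ and $\PP(Z=1)=q$.
The process $X$ stays at a fixed point outside $\F$, except that on
$\{A=j,Z=1\}$, $j\ge1$, it spends period $j+L$ at a fixed point of $\F$. The only
nonzero penalties thus belong to the windows $\{j,\dots,j+L\}$, and each has
mean $\mu$. No penalty arises on $[0,\tau]$.

The filtration is generated by a deterministic schedule. Each date $j\le n$ has
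one of two types.
\begin{itemize}
\item If $j$ is \emph{early}, both $\{A=j\}$ and $\{A=j,Z=1\}$ enter $\G_j$.
\item If $j$ is \emph{late}, it has a duration $G_j\in\{0,\dots,\bar G\}$. The
alarm $\{A=j\}$ enters $\G_{j+1}$, and $\{A=j,Z=1\}$ enters $\G_{j+1+G_j}$.
\end{itemize}
In both cases a demand is known before it begins, so $X$ is adapted. The law of
$X$ does not depend on the schedule.

Fix a forecast-based rule. For $k\le n$, the atom of $\G_k$ containing $\{A=0\}$
is $\{A\notin\{1,\dots,k\}\}$ if $k$ is early and $\{A\notin\{1,\dots,k-1\}\}$ if
$k$ is late. Hence
\[
x_k=\PP(\alpha_k=1\mid A=0),\qquad x_0=0,
\]
depends only on the types of $1,\dots,k$. Let $j$ be late. On $\{A=j\}$ the rule
receives the same laws as on $\{A=0\}$ up to date $j$, and then $G_j$ times the
law of $X$ given $A=j$. Let $x_{j,i}$ be the probability that the rule is on in
all of the periods $j,\dots,j+i$ when it receives this input with $i$
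repetitions of the last law. The numbers
$x_j=x_{j,0}\ge x_{j,1}\ge\dots\ge x_{j,\bar G}$ depend only on the types of
$1,\dots,j$, and \emph{not on any duration}. Put
\begin{equation}\label{eq:a}
a_j(G)=1-x_{j,G}+\iota\sum_{i=1}^Gx_{j,i}.
\end{equation}
Given $A=j$, the expected cost is at least
$qC_2(1-x_{j,G_j})+\delta\sum_{i=1}^{G_j}x_{j,i}=\mu a_j(G_j)/\pi$. Adding the
contribution of $\{A=0\}$, we find
\begin{equation}\label{eq:Jlow}
J(\alpha)\ge(1-\mu)\sum_{k\le n}\bigl(\delta x_k+\kappa(x_k-x_{k-1})^+\bigr)
+\mu\sum_{j\text{ late}}a_j(G_j).
\end{equation}

For comparison, take a deterministic $\beta\in\{0,1\}^n$, extended by zeros.
Follow $\beta$ until some event $\{A=j\}$ is known to have occurred, and then hold
the current state until $Z$ is known. If $Z=0$, switch off for good. If $Z=1$,
run until period $j+L$ and then switch off. This serves every demand, except that
of a late $j$ with $\beta_j=0$. The last stage has expected running and start-up
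cost at most $q(\delta(L+1)+\kappa)\le\delta$. Thus
\begin{equation}\label{eq:Vup}
V\le\delta\sum_k\beta_k+\kappa N(\beta)
+\mu\sum_{j\text{ late}}\bigl(\beta_j\iota G_j+1-\beta_j\bigr)+\delta .
\end{equation}

The next lemma is a form of the ski rental lower bound that keeps track of the
initial state.

\begin{lemma}\label{lem:ski}
Let $\rho\in[3/2,3]$ and let $j$ be late. There are $v_j\in[0,x_j]$ and
$G_j^*\in\{0,\dots,\bar G\}$, determined by $\rho$ and $(x_{j,i})_i$, such that
\[
a_j(G_j^*)-\rho\iota G_j^*\ge1-v_j,\qquad
a_j(\bar G)-\rho\ge1-v_j-\rho f_\rho(v_j)-9\iota .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Once the types and $\beta$ are fixed, we choose $G_j=G_j^*$ if $\beta_j=1$ and
$G_j=\bar G$ otherwise. Then
\begin{equation}\label{eq:choice}
a_j(G_j)-\rho\bigl(\beta_j\iota G_j+1-\beta_j\bigr)
\ge1-v_j-\rho f_\rho(v_j)(1-\beta_j)-9\iota .
\end{equation}

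\subsection{Proof of Theorem~\ref{thm:lower}}

Constants in $O(\cdot)$ depend only on $\rho$, so the final choice of $\mu$ will
not depend on the rule. Since $V\ge0$, we may increase $\rho$ within the permitted
range.

For $c=0$, take $\rho\in[3/2,e/(e-1))$, $n=1$, and let the only date be late. By
\eqref{eq:Jlow}--\eqref{eq:choice}, the better choice of $\beta_1$ gives
\[
J(\alpha)-\rho V\ge\mu\max\{1-v_1,\;1-v_1-\rho f_\rho(v_1)\}-O(\mu^2).
\]
As $f_\rho(1)<0$, the maximum is a positive continuous function of $v_1\in[0,1]$.
The right side is therefore positive for small $\mu$.

Now take $\rho\in[2,\rho_*)$, $\kappa=1$ and $n=\lceil\mu^{-3}\rceil$, and write
$B=B_\rho$. Since $\Gamma(\rho)>1$, there are $\eta\in(0,1/2)$ and $\gamma>0$ with
$\int_\eta^{1-\eta}(\rho+\gamma-x-B(x))^{-1}dx=1$. Equivalently, there is a smooth
decreasing bijection $\xi:[0,1]\to[\eta,1-\eta]$ with
\begin{equation}\label{eq:xi}
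\xi+B(\xi)+|\xi'|=\rho+\gamma .
\end{equation}

\emph{Step 1: choice of the types.}
We define the types and numbers $s_k\in[0,1]$ recursively, starting from $s_0=1$
and writing $\xi_k=\xi(s_k)$.
\begin{itemize}
\item If $x_{k-1}>\xi_{k-1}$, date $k$ is early. We set $z_k=\delta$,
$s_k=\min\{1,s_{k-1}+z_k\}$ and $g_k(x)=x$.
\item Otherwise date $k$ is late. We set $z_k=\mu f_\rho(v_k)\in[0.3\mu,\mu]$,
$s_k=(s_{k-1}-z_k)^+$ and $g_k(x)=B(x)$.
\end{itemize}
The recursion is legitimate because $x_k$ and $v_k$ depend only on the types up to
$k$. Let
\[
S=\sum_{k\text{ late}}(s_{k-1}-s_k),\qquad \Sigma=\sum_kz_k,\qquad
R=\sum_k\bigl(z_kg_k(x_k)+(x_k-x_{k-1})^+\bigr),
\]
with sums over $k\le n$. Then $S\le\Sigma$ and $\Sigma\ge n\delta\ge1/\mu$.

\emph{Step 2: choice of the comparison control.}
We claim that some $\beta\in\{0,1\}^n$ satisfies
\begin{equation}\label{eq:work}
\sum_{k\text{ early}}\delta\beta_k+\sum_{k\text{ late}}z_k(1-\beta_k)+N(\beta)=S.
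\end{equation}
This is a work function computation as in \cite{bls}. For $b\in\{0,1\}$, let
$O_k(b)$ be the minimum over $\beta$ of the left side, truncated at date $k$, plus
$(b-\beta_k)^+$. Then $O_0(0)=0$ and $O_0(1)=1$. Suppose that
$O_{k-1}(1)-O_{k-1}(0)=s_{k-1}$. At an early date,
\[
O_k(0)=O_{k-1}(0),\qquad O_k(1)=O_{k-1}(0)+\min\{1,s_{k-1}+\delta\}.
\]
At a late date,
\[
O_k(0)=O_{k-1}(0)+\min\{z_k,s_{k-1}\},\qquad O_k(1)=O_{k-1}(1).
\]
By induction $O_k(1)-O_k(0)=s_k$ and $O_n(0)=S$, which proves the claim.

Fix this $\beta$ and choose the durations as in \eqref{eq:choice}. For late $j$ we
have $\mu(1-v_j)=z_jB(v_j)\ge z_jB(x_j)$, since $B$ decreases. We combine
\eqref{eq:Jlow}, \eqref{eq:Vup}, \eqref{eq:choice} and \eqref{eq:work}. Each late
date leaves an error of at most $\rho\delta+9\iota\mu\le40\mu z_j$, so
\begin{equation}\label{eq:reduced}
J(\alpha)-\rho V\ge(1-\mu)R-\rho S-40\mu\Sigma-3.
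\end{equation}

\emph{Step 3: comparison with the reference path.}
We adapt an argument used for switching without delay in \cite{aq,as}. Take $\mu$
so small that $\mu\sup|B'|\le1$. Then every $z_kg_k$ is $1$-Lipschitz. We claim that
\begin{multline}\label{eq:track}
z_kg_k(x_k)+\tfrac12|x_k-x_{k-1}|+\tfrac12|x_k-\xi_k|\\
\ge z_kg_k(\xi_k)+\tfrac12|\xi_k-\xi_{k-1}|+\tfrac12|x_{k-1}-\xi_{k-1}|.
\end{multline}
At an early date, $\xi_k\le\xi_{k-1}<x_{k-1}$ and $g_k$ increases. Then
\eqref{eq:track} is the sum of
\begin{align*}
\tfrac12|x_k-x_{k-1}|+\tfrac12|x_k-\xi_k|&\ge\tfrac12|x_{k-1}-\xi_k|+(\xi_k-x_k)^+,\\
z_kg_k(x_k)&\ge z_kg_k(\xi_k)-(\xi_k-x_k)^+ .
\end{align*}
At a late date, $x_{k-1}\le\xi_{k-1}\le\xi_k$ and $g_k$ decreases, and the same two
inequalities hold with $(x_k-\xi_k)^+$ in place of $(\xi_k-x_k)^+$. Because $x_0=0$,
the upward variation of $(x_k)$ is at least half its total variation. Summing
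\eqref{eq:track} therefore gives
\begin{equation}\label{eq:R}
R\ge\sum_k\Bigl(z_kg_k(\xi_k)+\tfrac12|\xi_k-\xi_{k-1}|\Bigr)-\tfrac12 .
\end{equation}

\emph{Step 4: cost of the reference path.}
Let $d_k=|s_k-s_{k-1}|$, so that $d_k\le z_k\le\mu$. The function $g_k\circ\xi$ is
Lipschitz and at least $\eta$, since $B(x)\ge1-x$. The $k$th term in \eqref{eq:R} is
thus at least
\[
\int_{s_{k-1}\wedge s_k}^{s_{k-1}\vee s_k}
\Bigl(g_k(\xi(s))+\tfrac12|\xi'(s)|\Bigr)ds+\eta(z_k-d_k)-O(\mu)z_k .
\]
The sequence $(s_k)$ moves up at early dates and down at late dates. For almost
every level, the number of upcrossings is at least the number of downcrossings
minus one. The number of downcrossings integrates to $S$, and
$\int_0^1(\xi+\frac12|\xi'|)\,ds\le\frac32$. By \eqref{eq:xi}, the integrals
therefore add up to at least $(\rho+\gamma)S-\frac32$. Also $\sum_kd_k\le2S$,
because $s_0=1$. With $\gamma_0=\min\{\gamma/2,\eta\}$ we conclude that
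\[
R\ge\rho S+\bigl(\gamma_0-O(\mu)\bigr)\Sigma-2 .
\]
Inserting this in \eqref{eq:reduced} and using $S\le\Sigma$ yields
\[
J(\alpha)-\rho V\ge\bigl(\gamma_0-O(\mu)\bigr)\Sigma-5 .
\]
Since $\Sigma\ge1/\mu$, the right side exceeds $Mc=M/2$ for small $\mu$. \qed

\section{Simulation-Based Algorithm for Modelled Revisions}\label{sec:sim}

The obstruction in Theorem~\ref{thm:lower} is ignorance of the filtration. We now
suppose that the filtration is known. Dynamic programming is then possible in
principle, but its state is the whole history of forecasts. We avoid it by
building a nearly optimal dual solution in few rounds. In this section there is a
terminal $\sigma$-field $\G_{K+1}$, and $r_I$ is assumed to be
$\G_{1+\max I}$-measurable, as it is in \eqref{eq:embed}.

\subsection{A doubling scheme}

The following scheme combines the greedy property of polymatroids \cite{edmonds}
with geometric step sizes. We shall use it twice.

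Let $\mathcal B$ be a lattice of controls with least element $0$, and let
$\chi(\beta)\ge0$ be an expected cost with $\chi(0)=0$. There are finitely many
items $d$, with integrable penalties $r_d\ge0$. The random indicator $o_d(\beta)$
says whether $\beta$ \emph{covers} $d$. It is nondecreasing in $\beta$, and
$o_d(0)=0$. For random weights $0\le a_d\le r_d$ put
\[
|a|=\E\sum_da_d,\qquad P_a(\beta)=\E\sum_da_do_d(\beta)-\chi(\beta),\qquad
\nu(a)=\sup_{\beta\in\mathcal B}P_a(\beta).
\]
We assume that each $P_a$ is supermodular:
\[
P_a(\beta\vee\beta')+P_a(\beta\wedge\beta')\ge P_a(\beta)+P_a(\beta').
\]
The objective is $\mathcal J=|r|-P_r$, with infimum $\mathcal V\le|r|$. Since
$|a|-P_a(\beta)$ is nondecreasing in $a$,
\begin{equation}\label{eq:weak}
|a|\le\mathcal V+\nu(a).
\end{equation}
Given weights $a\le a'$, we call $\beta$ an \emph{$\eta$-separator} if
\begin{equation}\label{eq:sep}
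P_{a'}(\beta)\ge-\eta\qquad\text{and}\qquad\nu(a^+)\le\nu(a)+\eta,
\end{equation}
where $a^+_d=a_d$ if $\beta$ covers $d$, and $a^+_d=a'_d$ otherwise.

Fix $\ell\ge1$, start with $a=0$, and perform $\ell$ phases. A phase begins by
setting $a^0=a$ and $\beta=0$. For $i=0,\dots,\ell$ it then carries out the
following step, in which the weights are updated path by path.
\begin{enumerate}
\item Set $a'_d=a_d$ if $\beta$ covers $d$, and
$a'_d=\min\{r_d,\,a^0_d+2^{i-\ell}r_d\}$ otherwise.
\item Find an $\eta$-separator $\beta'$ for $(a,a')$, and replace $\beta$ by
$\beta\vee\beta'$.
\item Replace $a_d$ by $a'_d$ if the new $\beta$ does not cover $d$.
\end{enumerate}

\begin{lemma}\label{lem:double}
The final control satisfies
$\mathcal J(\beta)\le\mathcal V+2^{2-\ell}|r|+12\ell^3\eta$.
\end{lemma}

\begin{proof}
There are $n=\ell(\ell+1)$ steps. The new weights in a step are at most $a^+$, so
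$\nu(a)$ grows by at most $\eta$ per step, starting from zero. The weights $a$ and
$a'$ agree on the items covered by the old $\beta$. Hence
$P_{a'}(\beta)=P_a(\beta)$ and $P_{a'}(\beta\wedge\beta')\le\nu(a)\le(n-1)\eta$.
Supermodularity gives $P_{a'}(\beta\vee\beta')\ge P_a(\beta)-n\eta$. So one step
lowers the current value of $P_a(\beta)$ by at most
\[
n\eta+\E\sum_d(a'_d-a_d)\,o_d(\beta\vee\beta').
\]
Within a phase, an item contributes to this sum only in the step in which it is
first covered. Its contribution is at most $(a_d-a_d^0)+2^{-\ell}r_d$, and $a_d$
does not change afterwards. At the end of the phase, all uncovered items have
$a_d=r_d$, so $\mathcal J(\beta)=|a|-P_a(\beta)$. Let $A_j$ be the value of $|a|$
after phase $j$. The control produced by that phase then satisfies
\begin{equation}\label{eq:phase}
\mathcal V\le\mathcal J(\beta)\le2A_j-A_{j-1}+2^{-\ell}|r|+(\ell+1)n\eta .
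\end{equation}
Put $\theta=2^{-\ell}|r|+(\ell+2)n\eta$ and $D_j=\mathcal V+n\eta-A_j$, which is
nonnegative by \eqref{eq:weak}. Then \eqref{eq:phase} reads
\[
0\le\mathcal J(\beta)-\mathcal V\le D_{j-1}-2D_j+\theta .
\]
Thus $D_j-\theta\le(D_{j-1}-\theta)/2$, and $D_j\le\theta+2^{-j}|r|$. For the last
phase we obtain
$\mathcal J(\beta)-\mathcal V\le D_{\ell-1}+\theta\le2\theta+2^{1-\ell}|r|$.
It remains to note that $2(\ell+2)n\le12\ell^3$.
\end{proof}

\subsection{Reduction to optimal stopping}

\begin{proposition}\label{prop:reduce}
Let $\ell\ge1$ and $\eta'\ge0$. In $\ell(\ell+1)$ rounds, each of which solves $K$
optimal stopping problems to within $\eta'$ in expected payoff, one obtains a
control with
\[
J(\alpha)\le V+2^{2-\ell}\,\E\sum_Ir_I+12\ell^3K\eta' .
\]
The payoffs in each round are computed path by path from the data and the
stopping times of earlier rounds.
\end{proposition}

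\begin{proof}
Take for $\mathcal B$ the adapted controls and for the items the windows, with
$o_I(\beta)=\beta_I$ and $\chi(\beta)=\E[\sum_kh_k\beta_k+\kappa N(\beta)]$. Then
$\mathcal J=J$. Each $P_a$ is supermodular, because $\beta_I$ is supermodular and
$(\beta_k-\beta_{k-1})^+$ is submodular. By Lemma~\ref{lem:double}, it suffices to
construct a $K\eta'$-separator in one round.

For $1\le s\le K$ and $s\le k\le K+1$, the profit of a run on $[s,k)$ is
\[
g^{s,a}_k=\sum_{I\subset[s,k)}a_I-\sum_{s\le i<k}h_i-\kappa\one_{\{k>s\}} .
\]
The scheme keeps $a_I$ and $a_I'$ measurable with respect to $\G_{1+\max I}$, so
these payoffs are adapted. Let the stopping time $\sigma_s\in\{s,\dots,K+1\}$
maximize $\E g^{s,a'}_\sigma$ to within $\eta'$. Let $\beta$ be the indicator of
$\bigcup_s[s,\sigma_s)$.

Add these intervals in the order of increasing $s$. The intersection of
$[s,\sigma_s)$ with the union of its predecessors is $[s,\sigma)$ for the stopping
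time $\sigma=\sigma_s\wedge\max\{s,\sigma_1,\dots,\sigma_{s-1}\}$. By
supermodularity and the choice of $\sigma_s$, each addition lowers $P_{a'}$ by at
most $\eta'$. Hence $P_{a'}(\beta)\ge-K\eta'$.

Next let $\tilde\beta$ be any adapted control. If one of its runs begins at $s$,
write that run as $[s,\vartheta_s)$. Otherwise put $\vartheta_s=s$. These are
stopping times, and $P_{a^+}(\tilde\beta)=\sum_s\E g^{s,a^+}_{\vartheta_s}$. We have
$a^+\le a'$, and $a^+_I=a_I$ for $I\subset[s,\sigma_s)$. Therefore
\[
g^{s,a^+}_{\vartheta_s}\le g^{s,a}_{\vartheta_s\wedge\sigma_s}
+\bigl(g^{s,a'}_{\vartheta_s\vee\sigma_s}-g^{s,a'}_{\sigma_s}\bigr).
\]
The bracket has mean at most $\eta'$. The nonempty intervals
$[s,\vartheta_s\wedge\sigma_s)$ are the runs of an adapted control, so the means of
the first terms add up to at most $\nu(a)$. This proves \eqref{eq:sep} with
$\eta=K\eta'$.
\end{proof}

\subsection{Monte Carlo implementation}

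Assume that $\G_k=\sigma(H_k)$, where $H_k$ is the history up to date $k$ of a
process with values in a Borel space. A \emph{simulator} is a measurable map that
takes any history and a random seed and returns a sample of the next value. We
count simulator calls, draws of seeds, evaluations of $h_k$ and $r_I$, and real
arithmetic operations as one operation each.

\begin{theorem}\label{thm:sim}
Under the assumptions of this section, suppose that a simulator is available and
that $\sum_kh_k+\sum_Ir_I+\kappa\le\Lambda$ on every path, for a known $\Lambda$.
For $\varepsilon\in(0,1/2]$ there is a randomized control with
$J(\alpha)\le V+\varepsilon\Lambda$ that can be executed in at most
\[
\exp\bigl(C\log^2(1/\varepsilon)\log^3(K/\varepsilon)\bigr)
\]
operations, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Normalize $\Lambda=1$. Let $U_k^j$, for $k\le K+1$ and $j\ge1$, be independent
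seeds that are independent of $H_{K+1}$. We work in the filtration
$\G_k^*=\sigma(H_k,\,U_i^j:i\le k,\,j\ge1)$. Its adapted controls are randomized
controls in the sense of Section~\ref{sec:model}, so the value is still $V$. We
apply Proposition~\ref{prop:reduce} with
\[
\ell_1=\lceil\log_2(8/\varepsilon)\rceil,\qquad \eta'=\varepsilon/(24\ell_1^3K).
\]

Each stopping problem asks to minimize $\E Z_\sigma$, where
$Z_k=1-g_k^{s,a'}\in[0,2]$. Allow also $\sigma=\infty$, at cost $2$. This changes
nothing, since $\sigma\wedge(K+1)$ is at least as good as $\sigma$. We obtain a
second instance of the doubling scheme. The controls are the stopping times, an
earlier time being larger in the lattice, and
$\chi(\sigma)=\E[Z_\sigma;\sigma<\infty]$. There is one item, with penalty $2$,
which is covered when $\sigma<\infty$. The profit is modular. We denote the
weights of this instance by $b\le b'$. They play the role of the flows in
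\cite{cg}.

Let $M_k=\E[b'\mid\G_k^*]$, and let $\hat M$ be an adapted estimate with
$\E\max_k|\hat M_k-M_k|\le\eta$. We claim that
\[
\sigma=\inf\{k\ge s:Z_k\le\hat M_k\}
\]
is an $\eta$-separator. A similar threshold rule is used in \cite{aaiks}. Optional
sampling gives $P_{b'}(\sigma)=\E[M_\sigma-Z_\sigma;\sigma<\infty]\ge-\eta$. For any
stopping time $\vartheta$,
\[
P_{b^+}(\vartheta)\le\E[M_\vartheta-Z_\vartheta;\vartheta<\sigma]
+\E[b-Z_\vartheta;\sigma\le\vartheta<\infty]\le\eta+\nu(b).
\]
Indeed, $Z_\vartheta>\hat M_\vartheta$ on $\{\vartheta<\sigma\}$, and the second
term is the profit of the stopping time that equals $\vartheta$ on
$\{\sigma\le\vartheta\}$ and $\infty$ elsewhere. By Lemma~\ref{lem:double}, the
stopping problem is solved to within $\eta'$ if we take
\[
\ell_2=\lceil\log_2(16/\eta')\rceil,\qquad \eta=\eta'/(24\ell_2^3).
\]

We treat the $K$ problems of a round in parallel. The whole construction then has
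$\bar\jmath=\ell_1(\ell_1+1)\ell_2(\ell_2+1)$ successive layers of estimates. Write
$H_k^j=(H_k,\,U_i^l:i\le k,\,l\le j)$. Suppose that everything computed after $j$
layers is a function of $H^j_{K+1}$ that can be evaluated in $T_j$ operations. For
such a weight, $M_k=\E[b'\mid H_k^j]$, since the remaining seeds are independent of
$H^j_{K+1}$. We use $U_k^{j+1}$ to generate $n=\lceil(K+1)^2/\eta^2\rceil$
independent continuations of $H_k^j$, each consisting of a simulated history and
fresh future seeds. We let $\hat M_k$ be the average of $b'$ over them. This
estimate is a function of $H_k^{j+1}$. As $b'\in[0,2]$,
\[
\E\max_k|\hat M_k-M_k|\le(K+1)/\sqrt n\le\eta .
\]
Moreover $T_{j+1}\le(1+n(K+1))T_j+(nK)^{O(1)}$, and $n=(K/\varepsilon)^{O(1)}$. Thus
$T_{\bar\jmath}\le(K/\varepsilon)^{O(\bar\jmath)}$, which is the stated bound.
Finally, $\alpha_k$ is by construction a function of $H_k^{\bar\jmath}$ alone. It can
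be computed at date $k$ by evaluating the construction on an arbitrary simulated
continuation. Doing so at every date costs another factor $O(K)$.
\end{proof}

The bound is quasi-polynomial jointly in $K$ and $1/\varepsilon$. It is not
polynomial, and we do not claim that this algorithm is practical.

\section{Examples}\label{sec:ex}

\subsection{Rolling-horizon deployment}

Consider the following idealization of rolling-horizon control. At every date it
takes the exact law $\Pi_k$, assumes that $X$ itself is the only future source of
information, solves the remaining problem exactly, and applies the first action.
This rule has no finite worst-case ratio.

To see this, take the model of Section~\ref{sec:family} with $n=1$, $\kappa=\delta$,
and a late date of duration zero. The process $X$ reveals nothing before the last
decision. In the problem solved at date one, a plan that starts the unit therefore
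costs at least $\min\{\delta(L+1),\delta+\mu\}>\mu$, while staying off costs $\mu$.
The rule stays off in period one, so $J(\alpha)\ge\mu$. By \eqref{eq:Vup},
$V\le3\mu^2$, and the ratio tends to infinity as $\mu\to0$. The rule overlooks the
option of running for one period while waiting for the next forecast.

\subsection{The continuous-time diffusion model}

Suppose that $X$ is a diffusion with Lipschitz coefficients of linear growth, that
$\F$ is open with Lipschitz boundary, that $X$ spends no time on $\partial\F$, and
that $c>0$. By \cite[Section 4]{btw}, the optimal costs on grids then converge to
the continuous-time value $V^{\mathrm{ct}}$ as the mesh tends to zero. That paper
does not charge a final shutdown, which changes each cost by at most $c$. In its
convention, Theorem~\ref{thm:upper} shows that Algorithm~\ref{algo}, with exact
forecasts and a cold start, has expected cost at most
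$\rho_*(V^{\mathrm{ct}}+c)+o(1)$.

\subsection{Avoidable costs}

When service is needed most of the time, much of \eqref{eq:source} is the energy
$C^\circ=C_1\int_0^T\one_\F(X_t)\,dt$ that even an ideal unit would use. The guarantee
survives the removal of this part, provided $C_2>C_1$. Let $C$ denote
\eqref{eq:source}, and let $\tilde C$ be the same cost with energy charged only while
$X_t\notin\F$. Then
\[
C-C^\circ=\tilde C-C_1\int_0^T(1-\alpha_t)\one_\F(X_t)\,dt,
\quad\text{so}\quad
\Bigl(1-\frac{C_1}{C_2}\Bigr)\tilde C\le C-C^\circ\le\tilde C .
\]
Run Algorithm~\ref{algo} with exact forecasts and
$h_k=C_1\int_{t_{k-1}}^{t_k}\PP(X_t\notin\F\mid\G_k)\,dt$. Its value of
$\E[C-C^\circ]$ is then within the factor $\rho_*/(1-C_1/C_2)$ of the smallest
possible on the grid. In the experiments of \cite{btw}, $C_1/C_2=0.01$.

\subsection{Several identical units}

Let there be $n$ identical units, with a convex shortage penalty. That is, if exactly
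$j$ units are on throughout $I$, the penalty is $\sum_{i>j}r_I^i$, where
$r_I^1\ge\dots\ge r_I^n\ge0$. Let $J^i$ and $V^i$ be the single-unit cost and value
for the penalties $r^i$. Since the penalties are ordered, the joint cost of controls
$\alpha^1,\dots,\alpha^n$ is at most $\sum_iJ^i(\alpha^i)$. Conversely, given any joint
control, let $\beta_k^i$ indicate that at least $i$ units are on in period $k$. These
controls use the same energy and no more starts, and $\beta_I^i=1$ whenever $i$ of the
original units are on throughout $I$. The joint optimum is therefore at least
$\sum_iV^i$. Running Algorithm~\ref{algo} for each unit, with exact forecasts of
$r^i$, achieves the ratio $\rho_*$ for every $n$.

\section{Conclusion}

For on/off control on a grid, with an exogenous environment and a warm-up that can be
abandoned, the worst-case price of having exact forecasts but no model of their
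revisions is the factor $\rho_*$ defined by \eqref{eq:rho}. A water-filling rule
attains it from marginal probabilities alone, and it provides its own lower bound on
the optimal cost. Exact re-optimization that ignores revisions has no such guarantee.
With a simulator of the revisions and bounded costs, the gap can be reduced to any
additive tolerance in quasi-polynomial time.

The lower bound uses extreme parameters. The optimal ratio for fixed
$C_1,C_2,c$ and $\tau$ may be smaller, and we have not determined it.

\appendix

\section{Proof of Lemma~\ref{lem:ski}}\label{app}

Let $G_j^*$ maximize $a_j(G)-\rho\iota G$ over $0\le G\le\bar G$, and call the maximum
$\lambda$. Taking $G=0$ shows that $\lambda\ge1-x_j$. Hence $v=v_j=(1-\lambda)^+$ lies
in $[0,x_j]$, and the first inequality holds.

If $\iota G_0\le2$, then $\iota(\bar G-G_0)\ge1$. Since $x_{j,i}$ is nonincreasing in
$i$, \eqref{eq:a} gives
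\begin{equation}\label{eq:tail}
a_j(\bar G)\ge1+\iota\sum_{i=1}^{G_0}x_{j,i}.
\end{equation}
For $v=0$, the choice $G_0=0$ proves the second inequality.

Let $v>0$, so that $\lambda=1-v$, and put
\[
u_G=v+\iota\sum_{i=1}^G(x_{j,i}-\rho).
\]
The inequality $a_j(G)-\rho\iota G\le\lambda$ says that $u_G\le x_{j,G}$. Therefore
$u_G-u_{G-1}\ge\iota(u_G-\rho)$, that is, $(1-\iota)(\rho-u_G)\le\rho-u_{G-1}$.
By induction,
\[
\rho-u_G\le(\rho-v)(1-\iota)^{-G}\le(\rho-v)\exp\Bigl(\frac{\iota G}{1-\iota}\Bigr).
\]
Let $t=1-f_\rho(v)=\log(\rho/(\rho-v))$, which is at most $\log3$, and let
$G_0=\lfloor t(1-\iota)/\iota\rfloor$. Then $u_{G_0}\ge0$ and
$t-3\iota\le\iota G_0\le2$. By \eqref{eq:tail},
\[
a_j(\bar G)\ge1-v+\rho\iota G_0\ge1-v+\rho\bigl(1-f_\rho(v)\bigr)-9\iota ,
\]
which is the second inequality. \qed

\end{document}
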